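# Optimal outlier-resistant principal components for functional data with independent scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how many curves are needed to estimate a functional principal component when some of the curves are outliers. We assume that the component scores are independent copies of a continuous random variable $Z$ and that the eigenvalue of interest is simple. No tail or moment condition is imposed. We construct an estimator that attains accuracy $\theta$ with failure probability of order $e^{-t}$, in the presence of at most $k$ arbitrary outliers, once the sample size is of order

$$\Big[E\min\Big\{\frac1{k+t},\ \frac{\theta|Z|}{k+t},\ \frac{\theta^2Z^2}{t}\Big\}\Big]^{-1}.$$

The estimator is computed from the interdistances and does not use the distribution of $Z$. If $Z$ has finite Fisher information and $\theta$ is small, no estimator does better. Both bounds hold up to constants that depend on the model and the component. For Cauchy scores and a bounded number of outliers the optimal error is of order $1/n$. For tail indices between 1 and 2 it can be polynomially larger than the sum of the error for clean data and the asymptotic bias. For Student scores in that range we also find the exact cost of not knowing $k$, which is a power of $\log\log n$.

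*Key Words:* Heavy Tails; Karhunen–Loève Decomposition; Minimax Rate; Robust Statistics; Stochastic Processes.

## 1 Introduction

Robust estimators of functional principal components limit the influence of the curves that lie far from the rest of the sample. Spherical principal components (Locantore et al. 1999, Gervini 2008) give every centered curve the same norm. The estimators of Gervini (2010) rank the curves by their interdistances and trim the most outlying ones. The latter paper also proposed a model for heavy-tailed functional data: a Karhunen–Loève expansion whose scores are independent but need not have moments. In its simulations, all twelve estimators of the first component were less accurate for Cauchy scores than for Normal scores. Their mean errors for Cauchy scores ranged from .48 to 1.26, on a scale whose maximum is $\sqrt2$.

Consider, however, a sample of $n$ curves with Cauchy scores, and take the curve with the largest first score. That score is of order $n$. By independence, the rest of the curve is of ordinary size. This one curve therefore points along the first principal component with an error of order $1/n$, and it is among the first to be trimmed. On the other hand, one outlier is enough to imitate it.

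The example raises two questions: *(i)* how much of the information in the outlying curves survives when $k$ curves are arbitrary, and *(ii)* can it be recovered without knowing the score distribution? We answer both, up to constant factors, for a component with a simple eigenvalue and i.i.d. scores with finite Fisher information. A single formula gives the necessary and sufficient sample size for all tails, all numbers of outliers and all high confidence levels, and a single procedure attains it.

The minimax theory of functional principal components concerns processes that have a covariance operator (see e.g. Yan and Yao 2026). The optimal results for covariance estimation under contamination assume fourth moments (Abdalla and Zhivotovskiy 2022, Oliveira and Rico 2024). Estimators based on spatial signs need no moments, but they converge at the root-$n$ rate (Gervini 2008, Boente et al. 2019, Wang et al. 2023). It is known that heavy tails can speed up estimation when there is no contamination. This was shown for autoregressions by Davis et al. (1992) and, closest to our problem, for finite-dimensional source separation by Shereshevski et al. (2001). Heiny and Mikosch (2017) showed that the leading eigenvectors of heavy-tailed sample covariance matrices align with coordinate axes, and Anderson et al. (2015) gave algorithms for heavy-tailed independent component analysis. To our knowledge, the optimal error under contamination has not been found for infinite-variance independent scores, even in two dimensions.

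In the standard contamination problems, the optimal error is of the order of the error for clean data plus the asymptotic bias (Chen et al. 2018). That rule fails here. For Student scores with $3/2$ degrees of freedom and $n^{1/3}$ outliers, both terms are of order $n^{-2/3}$, but the optimal error is of order $n^{-5/9}$.

The estimators are defined in Section 2. Section 3 gives the upper and lower bounds, and Section 4 works them out for specific tails. All proofs are in the Appendix. Our results concern orders of magnitude for a fixed component of fully observed curves. We have not optimized the constants and make no claims about small samples.

## 2 Weighted estimators based on interdistances

### 2.1 The model

Let $\mathcal H$ be a separable real Hilbert space, and let $P$ be the distribution of

$$X=\mu+\sum_{l}\lambda_l^{1/2}Z_l\phi_l. \tag{1}$$

Here $\{\phi_l\}$ is a finite or countable orthonormal system with at least two elements, and $\lambda_1\ge\lambda_2\ge\cdots>0$. The $Z_l$s are independent copies of a random variable $Z$ with a continuous distribution function, not necessarily symmetric. We assume that the series converges almost surely. We want to estimate $\phi_j$ for a fixed $j$ such that $\lambda_j\ne\lambda_l$ for all $l\ne j$. These assumptions hold throughout the paper. Since the sign of $\phi_j$ is irrelevant, the error of a unit vector $v$ is

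$$\operatorname{dist}(v,\phi_j)=\min(\|v-\phi_j\|,\|v+\phi_j\|).$$

We use the replacement contamination of Donoho and Huber (1983). A *clean sample* of size $n$ is drawn from $P$. Then at most $k\le n$ of its curves are replaced, by a possibly randomized rule that may depend on the whole clean sample. We call the result $X_1,\dots,X_n$ a *$k$-contaminated sample*.

For an accuracy $\theta>0$ and a confidence parameter $t\ge1$, define $N(\theta,k,t)$ by

$$\frac1{N(\theta,k,t)}=E\min\Big\{\frac1{k+t},\ \frac{\theta|Z|}{k+t},\ \frac{\theta^2Z^2}{t}\Big\}. \tag{2}$$

To interpret (2), note that rotating $\phi_j$ by an angle $\theta$ moves a curve with score $Z$ by an amount proportional to $\theta|Z|$. Small displacements compete with sampling noise and count quadratically. Larger ones compete with the outliers and count linearly. No curve counts for more than one observation.

### 2.2 The estimators

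Given $k$ and $t$, the estimator is computed in four steps.

1. *Differences.* Let $m=\lfloor n/2\rfloor$, $Y_i=X_{2i}-X_{2i-1}$ and $d_i=\|Y_i\|$ for $i\le m$. Let $s$ be the $\lceil m/2\rceil$th smallest $d_i$. Terms with $d_i=0$ are omitted from all sums below.

2. *Pilot.* Let $u$ be the $j$th unit eigenfunction of $\widehat{\mathfrak K}=m^{-1}\sum_i Y_i\otimes Y_i/d_i^2$, and let $x_i=\langle Y_i,u\rangle$.

3. *Weights.* Let $\chi(v)=\operatorname{sign}(v)(2|v|-1)_+$ and $\chi_i=\chi(x_i/d_i)$. Let $\rho_R(d)=\min(1,d/R)$, with $\rho_0\equiv1$. Take the smallest $R\ge0$ such that
$$\sum_i|\chi_i|\,\rho_R(d_i)^2\le V:=A(k+t)^2/t, \tag{3}$$
and put $w_i=\chi_i\rho_R(d_i)$. If $R>0$, equality holds in (3).

4. *Median of slopes.* Let $\hat b$ minimize the strictly convex function
$$F(b)=\sum_{i:\,w_i\ne0}|w_i|\Big(\frac{s^2}{x_i^2}+\Big\|\frac{Y_i}{x_i}-b\Big\|^2\Big)^{1/2},\qquad b\in\mathcal H, \tag{4}$$
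and set $\hat\phi=\hat b/\|\hat b\|$. If $s=0$ or all weights vanish, set $\hat\phi=u$.

In (3), $A$ is a numerical constant, the same for all models. The proofs use $A=10^{10}$. This value comes from crude inequalities and is not a recommendation for practice.

The factor $\chi_i$ selects the differences that point roughly along the pilot. The factor $\rho_R(d_i)$ gives *more* weight to the longer ones, up to a cap. The cap is chosen so that the sampling noise of the estimating equation, at most of order $(tV)^{1/2}$, matches the effect of $k+t$ outliers.

The ingredients are familiar. Differences are used to symmetrize independent components by Oja et al. (2006). The pilot is a version of the pairwise spatial-sign estimator of Marden (1999) and Wang et al. (2023). Step 4 is a vector form of the median of slopes (Martin et al. 1989), with bounded leverage weights of Mallows type (Hampel et al. 1986, ch. 6). It is the calibration (3) that makes the estimator optimal for all tails.

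The estimator is translation and scale invariant, and rotation equivariant. It is a linear combination of the $Y_i$s whose coefficients depend only on the inner products $\langle Y_i,Y_{i'}\rangle$, and these are determined by the interdistances. The computation consists of one $m\times m$ eigendecomposition, one monotone equation and one smooth convex minimization.

### 2.3 Data-driven choice of $k$

When no bound on the number of outliers is available we use a rule of the type introduced by Lepskii (1990). Attach to $\hat\phi$ the radius

$$\hat h=\min\Big\{h>0:\ \sum_i|w_i|\min(1,hd_i/s)\ge A(k+t)\Big\},$$

with $\hat h=\infty$ if $s=0$ or no such $h$ exists. For $r=0,\dots,\lceil\log_2n\rceil$, compute $\hat\phi^{(r)}$ and $\hat h_r$ with the same pilot and with parameters

$$k_r=2^r,\qquad t_r=t+2\log(r+1).$$

Let $\hat r$ be the smallest index such that the closed balls with centers $\hat\phi^{(r)}$ and radii $\hat h_r$, $r\ge\hat r$, intersect pairwise. Define $\tilde\phi$ as the center of the smallest of these balls.

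## 3 Properties of the estimators

From now on $c$, $C$ and $\theta_0$ denote positive constants that depend only on $j$, the $\lambda_l$s and the distribution of $Z$. They do not depend on $n$, $k$, $t$, $\theta$, $\mu$ or the $\phi_l$s.

### 3.1 Finite-sample accuracy and optimality

**Theorem 1.** *There is a constant $C$ with the following property. If $\theta>0$, $t\ge1$ and $n\ge CN(\theta,k,t)$, then for every $k$-contaminated sample from model (1),*

$$\Pr\{\operatorname{dist}(\hat\phi,\phi_j)>\theta\}\le51e^{-t}.$$

For the converse, fix an index $l\ne j$, say the smallest. Let $P_\vartheta$ be model (1) with $\phi_j$ and $\phi_l$ rotated by the angle $\vartheta$ in their plane. We say that $Z$ has finite Fisher information if it has a density $p_Z$ such that $p_Z^{1/2}$ is absolutely continuous and $I=4\int\{(p_Z^{1/2})'\}^2<\infty$.

**Theorem 2.** *Suppose that $Z$ has finite Fisher information. There are constants $c$ and $\theta_0$ with the following property. If $\theta\le\theta_0$, $t\ge1$ and $n\le cN(\theta,k,t)$, then for every estimator there is a $k$-contaminated sample from $P$ or from $P_{3\theta}$ on which its error for the $j$th component exceeds $\theta$ with probability at least $e^{-t}/8$.*

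Since $N(\theta,k,t+7)\le8N(\theta,k,t)$ and $51e^{-7}<1/8$, the two theorems match. Theorem 2 applies even to a statistician who knows the center, the eigenvalues, the score distribution and all but two of the components. Not knowing them costs only a constant factor in sample size.

The independence of the scores is essential. A heavy-tailed elliptical process is obtained by multiplying a centered Gaussian process by one independent positive random factor. A statistician with Gaussian data could generate these factors, so the lower bound for Normal scores applies to such processes, however heavy their tails.

Identical distributions, in contrast, are used in the upper bounds only to analyze the pilot. The proofs of Theorems 1 and 3 apply to any $X$ and unit vector $\phi$ such that $Z=\langle X,\phi\rangle$ is continuous and independent of $X-Z\phi$, provided $\phi$ corresponds to a simple $j$th eigenvalue of the population version of $\widehat{\mathfrak K}$. The constants then depend on the distribution of $X$.

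### 3.2 Unknown number of outliers

**Theorem 3.** *There are constants $c$ and $C$ with the following property. Let $t\ge1$, $\theta>0$ and $k\ge0$ satisfy $n\ge CN(\theta,k,t+\log\log(k+3))$. Then for every $k$-contaminated sample from model (1), the estimator $\tilde\phi$, which does not use $k$, satisfies*

$$\Pr\{\operatorname{dist}(\tilde\phi,\phi_j)>\theta\}\le Ce^{-ct}.$$

We show in Section 4.2 that the iterated logarithm cannot be removed in general.

## 4 Examples

### 4.1 Power tails

Let $e_{n,k}$ be the minimax error. This is the infimum of the values $\theta$ for which some estimator has error at most $\theta$ with probability at least $.98$, for all $\mu$, all orthonormal systems $\{\phi_l\}$ and all $k$-contaminated samples. We write $\asymp$ for equality up to constant factors. We say that $Z$ has tail index $\nu$ if $\Pr(|Z|>z)\asymp z^{-\nu}$ for $z\ge1$, as Student's $t_\nu$ does.

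**Corollary 4.** *Let $q=k+t$ and $\varepsilon=(k+1)/n$. For $\theta\le1/2$, $N(\theta,k,t)$ has the order shown in the table. If $Z$ has finite Fisher information and $\varepsilon\le c$, then $e_{n,k}$ has the order shown, and $\hat\phi$ with $t=8$ attains it.*

| Scores | $N(\theta,k,t)$ | $e_{n,k}$ |
|---|---|---|
| $0<\nu<1$ | $q\,\theta^{-\nu}$ | $\varepsilon^{1/\nu}$ |
| $\nu=1$ | $\dfrac{q}{\theta\log\{e\min(q/t,1/\theta)\}}$ | $\dfrac{\varepsilon}{\log\{e\min(n\varepsilon,1/\varepsilon)\}}$ |
| $1<\nu<2$ | $\dfrac q\theta+\dfrac{q^{2-\nu}t^{\nu-1}}{\theta^{\nu}}$ | $\varepsilon+\varepsilon^{2/\nu-1}n^{1/\nu-1}$ |
| $\nu=2$ | $\dfrac q\theta+\dfrac{t}{\theta^2\log\{e+t/(q\theta)\}}$ | $\varepsilon+[n\log\{e+1/(n\varepsilon^2)\}]^{-1/2}$ |
| $EZ^2<\infty$ | $q/\theta+t/\theta^2$ | $\varepsilon+n^{-1/2}$ |

For Cauchy scores and $2\le k\le n^{1/2}$, the optimal error is of order $k/(n\log k)$. For a small fixed proportion $\varepsilon$ of outliers and large $n$, it is of order $\varepsilon/\log(1/\varepsilon)$.

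For $1<\nu<2$, the error for clean data is of order $n^{-1/\nu}$ and the asymptotic bias is of order $\varepsilon$. But for $k\le n^{1/2}$ the optimal error is of order $(k+1)^{2/\nu-1}n^{-1/\nu}$, which is larger than both when $1\ll k\ll n^{1/2}$. In that range the outliers do their harm by making the most informative curves unreliable.

Formula (2) also covers tails that are not powers. If $\Pr(|Z|>z)\asymp1/\log z$ for large $z$, then $N\asymp q\log(1/\theta)$, and the error is exponentially small in $n/(k+1)$. In general $\theta^2N(\theta,0,1)\to1/EZ^2$ as $\theta\to0$. So, for clean data and finite Fisher information, the root-$n$ rate is optimal exactly when the variance is finite.

The faster rates require the outlying curves. For Student scores, the likelihood ratio of $P_\vartheta$ to $P$ is $1+O(\vartheta)$ on any fixed ball around $\mu$, and the ball has the same probability under both. An estimator that discards the curves outside that ball therefore cannot improve on the root-$n$ rate.

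### 4.2 The cost of not knowing $k$

Fix a large $t$. By Theorem 3 and the table, $\tilde\phi$ attains the order of $e_{n,k}$ when $\nu\le1$. When $1<\nu<2$ it loses at most a factor of order $(\log\log n)^{1-1/\nu}$. For Student scores, every estimator that is polynomially faster than root-$n$ on clean data must lose this factor.

**Theorem 5.** *Let $Z$ have Student's $t_\nu$ distribution with $1<\nu<2$. Suppose that a sequence of estimators of the $j$th component has error $O_P(n^{-a})$, for some $a>1/2$, on clean samples from $P$. Then there are integers $k_n$, angles $\vartheta_n$ and $k_n$-contaminated samples from $P_{\vartheta_n}$ on which its error exceeds*

$$c\,(\log\log n)^{1-1/\nu}\,e_{n,k_n}$$

*with probability tending to one.*

## Appendix: Proofs

Write $q=k+t$, $\tau=t/q$ and

$$g(a)=\min(1,a,a^2/\tau)=\min(1,a)\min(1,a/\tau).$$

Then $q/N=Eg(\theta|Z|)$, and in particular $N\ge q$. Constants without subscripts may change from line to line. We use two standard inequalities for independent random vectors $\zeta_1,\dots,\zeta_m$.

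* If they are centered, take values in a Hilbert space and satisfy $\|\zeta_i\|\le a_i$, then $\|\sum\zeta_i\|\le(2t\sum a_i^2)^{1/2}$ with probability at least $1-2e^{-t}$, for every $t>0$ (Pinelis 1994, Theorem 3.5).
* If they are symmetric and take values in a separable Banach space, then $\Pr(\max_r\|\sum_{i\le r}\zeta_i\|>x)\le2\Pr(\|\sum_{i\le m}\zeta_i\|>x)$. This is Lévy's inequality (Ledoux and Talagrand 1991, Proposition 2.3).

Let $\phi=\phi_j$. Changing the sign of $u$ only changes the sign of the estimators, so we assume $\langle u,\phi\rangle\ge0$ and put $\delta=\|u-\phi\|$. The differences of the clean sample are

$$Y_i^*=\xi_i\phi+W_i,\qquad W_i\perp\phi,\qquad d_i^*=\|Y_i^*\|.$$

Here $\xi_i$ is independent of $W_i$ and has the form $\lambda_j^{1/2}(Z-Z')$, with $Z'$ an independent copy of $Z$. Hence $\xi_i$ is symmetric and $d_i^*$ has a continuous distribution. Let $0<s_1\le s_2$ be lower and upper quartiles of $d_i^*$. We call $i$ *intact* if $Y_i=Y_i^*$. All but at most $k$ indices are intact. All exceptional events in A.1–A.4 depend on the clean sample only, so the conclusions hold for every contamination.

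### A.1 The pilot and the scale

**Lemma 1.** *For every $t_0>0$, with probability at least $1-2e^{-t_0}$,*

$$\delta\le C_0\{(t_0/m)^{1/2}+k/m\}. \tag{5}$$

*If $m\ge Cq$, then $s_1\le s\le s_2$ with probability at least $1-2e^{-t}$.*

*Proof.* Let $\mathfrak K=E(Y^*\otimes Y^*/d^{*2})$, and let $U_l$ be the i.i.d. symmetric scores of $Y^*$. By symmetry $\mathfrak K=\sum\kappa_l\,\phi_l\otimes\phi_l$, with $\kappa_l=E(\lambda_lU_l^2/d^{*2})$. As in Gervini (2008), the order of the eigenvalues is preserved. Indeed, suppose $\lambda_l>\lambda_{l'}$ and let $T=\sum_{i\ne l,l'}\lambda_iU_i^2$. Exchanging $U_l$ and $U_{l'}$ in the expression for $\kappa_{l'}$ gives

$$\kappa_l=E\frac{U_l^2}{U_l^2+(\lambda_{l'}U_{l'}^2+T)/\lambda_l}>E\frac{U_l^2}{U_l^2+(\lambda_lU_{l'}^2+T)/\lambda_{l'}}=\kappa_{l'}.$$

So $\kappa_j$ is the $j$th eigenvalue of $\mathfrak K$. It is simple and lies at a distance $\Delta>0$ from the rest of the spectrum. The usual perturbation bound gives $\delta\le2^{3/2}\|\widehat{\mathfrak K}-\mathfrak K\|/\Delta$ (Bosq 2000, Lemma 4.3). By Pinelis's inequality in the Hilbert–Schmidt norm, $\|\widehat{\mathfrak K}-\mathfrak K\|\le(8t_0/m)^{1/2}+2k/m$ with the stated probability.

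By Hoeffding's inequality, with probability at least $1-2e^{-t}$, at most $m/4+(mt/2)^{1/2}$ of the $d_i^*$ lie below $s_1$, and at most as many lie above $s_2$. If $m\ge Cq$, adding $k$ leaves both counts below $m/2$. ∎

### A.2 Weighted counts

**Lemma 2.** *Let $(z_i,d_i^*)$ be i.i.d. with $0\le z_i\le1$. With probability at least $1-13e^{-t}$, all continuous nondecreasing $f:(0,\infty)\to[0,1]$ satisfy*

$$\tfrac12mE\{zf(d^*)\}-2t\le\sum_iz_if(d_i^*)\le2mE\{zf(d^*)\}+3t.$$

*Proof.* Since $f=\int_0^1\mathbb I\{f>y\}\,dy$, it suffices to treat $T(r)=\sum z_i\mathbb I\{d_i^*>r\}$ for $r\ge0$. Its mean $a(r)$ is continuous and decreases to zero. From $Ee^{\pm T}\le\exp\{(e^{\pm1}-1)a\}$ we get

$$\Pr(T>2a+t)\le e^{-a/4-t},\qquad \Pr(T<a/2-t)\le e^{-a/8-t}.$$

Apply both bounds at points where $a(r)=t,2t,3t,\dots$, and the first also at $r=0$. As $t\ge1$, the probabilities add up to at most $13e^{-t}$. Monotonicity of $T$ gives the stated bounds at all other points. ∎

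Let $\mathcal F$ be the class of functions $f$ as in Lemma 2 such that $f(ad)\le a^2f(d)$ for all $a\ge1$ and $d>0$. Put

$$\chi_i^*=\chi(\xi_i/d_i^*),\qquad \omega_i=\mathbb I\{d_i^*\le4|\xi_i|\}.$$

The function $\chi$ is 2-Lipschitz and vanishes on $[-1/2,1/2]$. Hence, if $\delta\le1/4$,

$$|\chi_i^*|\le\omega_i,\qquad\text{and}\qquad|\chi_i-\chi_i^*|\le2\delta\omega_i\ \text{ for intact }i. \tag{6}$$

We compare the observable sum $S(f)=\sum|\chi_i|f(d_i)$ with

$$S_0(f)=\sum|\chi_i^*|f(d_i^*),\qquad S_+(f)=\sum\omega_if(d_i^*),\qquad S_-(f)=\sum_{i\text{ intact},\ \|W_i\|\le s_1}|\chi_i|f(d_i).$$

**Lemma 3.** *There are constants $\delta_0\le1/6$ and $C_1$ such that the following holds with probability at least $1-39e^{-t}$. If $\delta\le\delta_0$, then for all $f\in\mathcal F$,*

$$S(f)\ge c\,mEf(|Z|)-3q, \tag{7}$$

$$S_0(f)\le6S(f)+21q,\qquad S_+(f)\le C_1\{S(f)+q\},\qquad S_-(f)\ge S(f)/192-4q. \tag{8}$$

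*Proof.* Let $M=mE\{|\chi^*|f(d^*)\}$. We first compare expectations.

Let $z_1<z_2$ be the quartiles of $Z$. Given $Z$, with probability at least $1/4$ we have

$$|Z-Z'|\ge|Z-(z_1+z_2)/2|+(z_2-z_1)/2,$$

and then $|\xi|\ge c_1(1+|Z|)$ for a constant $c_1$. The independent event $\|W\|\le c_1/2$ has positive probability, because $W$ is the difference of two i.i.d. elements of a separable space. On both events, $|\chi^*|\ge3/4$ and $d^*\ge c_1|Z|$. Thus $M\ge c\,mEf(|Z|)$. It follows that

$$mE\{\omega f(d^*)\}\le mEf(4|\xi|)\le2mEf(8\lambda_j^{1/2}|Z|)\le CM.$$

Next, $\chi^*\ne0$ implies $|\xi|\le d^*\le2|\xi|$, and so $f(|\xi|)\le f(d^*)\le4f(|\xi|)$. Given $\xi$, both $|\chi^*|$ and $\mathbb I\{\|W\|\le s_1\}$ are nonincreasing in $\|W\|$, so their covariance is nonnegative. Since $\Pr(\|W\|\le s_1)\ge1/4$, we obtain

$$mE[|\chi^*|\,\mathbb I\{\|W\|\le s_1\}f(d^*)]\ge M/16.$$

Now apply Lemma 2 with $z$ equal to $\omega$, to $|\chi^*|$ and to $|\chi^*|\mathbb I\{\|W\|\le s_1\}$. The first choice gives $S_+\le CM+3t$. By (6), passing from the starred quantities to the observed ones changes each of the other two sums by at most

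$$k+2\delta S_+\le q+M/64,$$

provided $\delta_0$ is small enough. Therefore

$$S_0\le2M+3t,\qquad M/3-3q\le S\le3M+4q,\qquad S_-\ge M/64-3q.$$

Eliminating $M$ gives (7) and (8). ∎

### A.3 The estimating equation

Write $\rho=\rho_R$, with $R$ given by (3), and $f_h(d)=\rho(d)\min(1,hd/s)$. The functions $\rho$, $\rho^2$ and $f_h$ belong to $\mathcal F$. They are random, but Lemma 3 is uniform over $\mathcal F$.

**Lemma 4.** *With probability at least $1-47e^{-t}$, the conclusion of Lemma 3 holds and so does the following. If $\delta\le\delta_0$, $s\ge s_1$, and $h>0$ satisfies*

$$\text{(i)}\ \ S(f_h)\ge Aq,\qquad\qquad\text{(ii)}\ \ \delta S_+(\rho)\le10^{-5}S(f_h),$$

*then $\|\hat\phi-\phi\|\le h$.*

*Proof.* Let $\psi(y)=y/(1+\|y\|^2)^{1/2}$. Its derivative is self-adjoint, with spectrum between $(1+\|y\|^2)^{-3/2}$ and $(1+\|y\|^2)^{-1/2}$. The negative gradient of (4) is

$$\Psi(b)=\sum_iw_i\,\psi\{(Y_i-x_ib)/s\}.$$

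The equation $\Psi(\hat b)=0$ shows that $\hat b$ is a convex combination of the $Y_i/x_i$, so $\langle\hat b,u\rangle=1$. Let $b_0=\phi/\langle\phi,u\rangle$. Both $\hat b$ and $b_0$ have norm at least one, and projection onto the unit ball is a contraction. So it suffices to prove $\|\hat b-b_0\|\le h$.

*Upper bound on $\|\Psi(b_0)\|$.* For intact $i$,

$$Y_i-x_ib_0=W_i-\langle W_i,u-\phi\rangle b_0,$$

which is within $2\delta\|W_i\|\le\|W_i\|/2$ of $W_i$. By the bound on the derivative, replacing this residual by $W_i$ changes the value of $\psi$ by at most $4\delta$. Together with (6), this gives

$$\|\Psi(b_0)\|\le2k+6\delta S_+(\rho)+\Big\|\sum_i\chi_i^*\rho_R(d_i^*)\,\psi(W_i/s)\Big\|. \tag{9}$$

To bound the last sum, condition on all the $|\xi_i|$ and $W_i$. The signs of the $\xi_i$ remain independent and symmetric. Let $R_1\ge0$ be the smallest number with $S_0(\rho_{R_1}^2)\le27V$. It does not depend on the signs. By (3), (8) and $V\ge q$, we have $R\ge R_1$.

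Put $\zeta_i=\chi_i^*\rho_{R_1}(d_i^*)W_i/\|W_i\|$, with $0/0=0$. The sum in (9) equals

$$\sum_i\zeta_i\cdot\frac{\rho_R(d_i^*)}{\rho_{R_1}(d_i^*)}\cdot\frac{\|W_i\|}{(s^2+\|W_i\|^2)^{1/2}}.$$

The two scalar factors take values in $[0,1]$ and are nondecreasing in $d_i^*$ and in $\|W_i\|$, respectively. So, for all $R\ge R_1$ and $s>0$, the sum is an average of sums of the $\zeta_i$ over sets of the form $\{i:d_i^*>r,\ \|W_i\|>r'\}$.

Apply Lévy's inequality twice. First order the terms by $d_i^*$ and regard them as vectors indexed by $r'$, with the maximum norm. Then order them by $\|W_i\|$. This shows that the largest of these sums exceeds $x$ in norm with probability at most $4\Pr(\|\sum\zeta_i\|>x)$. Since $\sum\|\zeta_i\|^2\le27V$, Pinelis's inequality bounds all of them by $(54tV)^{1/2}\le8A^{1/2}q$, except with probability $8e^{-t}$. Hence

$$\|\Psi(b_0)\|\le(2+8A^{1/2})q+6\delta S_+(\rho). \tag{10}$$

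*Lower bound on $\|\Psi(b_0)\|$.* Suppose that $\hat b=b_0+h'v$ with $\|v\|=1$ and $h'>h$. With $y_i=(Y_i-x_ib_0)/s$,

$$\langle\Psi(b_0)-\Psi(\hat b),v\rangle=\sum_i|w_i|\int_0^{h'|x_i|/s}\big\langle\psi'\big(y_i-r\operatorname{sign}(x_i)v\big)v,v\big\rangle\,dr.$$

Every term is nonnegative. If $i$ is intact and $\|W_i\|\le s_1$, then $\|y_i\|\le3/2$, so the integrand is at least $5^{-3/2}$ for $r\le1/2$. Also $|x_i|\ge d_i/2$ whenever $w_i\neq0$. Such a term is therefore at least $|\chi_i|f_h(d_i)/23$. By (8),

$$\|\Psi(b_0)\|\ge S_-(f_h)/23\ge S(f_h)/4416-q. \tag{11}$$

For $A=10^{10}$ we have $3+8A^{1/2}\le10^{-4}A$. Then (10), (11), (i) and (ii) give $S(f_h)/4416\le1.6\times10^{-4}S(f_h)$, a contradiction. ∎

### A.4 Proofs of Theorems 1 and 3

We have $S_+(\rho)\le m$. By the Cauchy–Schwarz inequality, (3) and (8), we also have $S_+(\rho)\le\{mS_+(\rho^2)\}^{1/2}\le(2C_1mV)^{1/2}$. So whenever (5) and (8) hold,

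$$\delta S_+(\rho)\le C_2\{q(t_0/t)^{1/2}+k\} \tag{12}$$

for a constant $C_2\ge1$.

*Proof of Theorem 1.* Take $t_0=t$. The events of Lemmas 1 and 4 hold together with probability at least $1-51e^{-t}$. We will choose a small $\eta\le\delta_0$, then a large $\Lambda\ge1$, and finally the constant $C$ of the theorem. Since $n\ge Cq$, a large $C$ ensures $\delta\le\eta$ and $s_1\le s\le s_2$.

Let $R_\theta=\tau s/\theta$ and

$$\gamma(d)=g(\theta d/s)=\rho_{R_\theta}(d)\min(1,\theta d/s).$$

Then $\gamma\in\mathcal F$. By (7), $s\le s_2$ and $Eg(\theta|Z|)=q/N$, we have $S(\gamma)\ge Bq$, where $B$ can be made as large as we wish by increasing $C$. It remains to verify (i) and (ii) for $h=\theta$.

*Case 1: $R\le\Lambda R_\theta$.* Then $f_\theta\ge\gamma/\Lambda$, so $S(f_\theta)\ge Bq/\Lambda$. By (12), $\delta S_+(\rho)\le2C_2q$. Both conditions hold if $B$ is large enough.

*Case 2: $R>\Lambda R_\theta$.* Now $R>0$, so $S(\rho^2)=V$. Also

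$$\min(1,\theta d/s)=\min(1,\tau d/R_\theta)\ge\tau\rho(d).$$

Hence $S(f_\theta)\ge\tau V=Aq$, which is (i).

For (ii), note that $k^2/t\le V=S(\rho^2)\le m$. So (5) gives $m\delta^2\le4C_0^2t$. If $\theta d/s\ge\delta/\eta$, then $\delta\rho(d)\le\eta f_\theta(d)$, because $\delta\le\eta$. Otherwise

$$\delta\rho(d)\le\frac{\delta d}{R}\le\frac{\delta^2s}{\eta\theta R}\le\frac{\delta^2}{\eta\tau\Lambda}.$$

Summing over $i$, and using (8) and $q\le S(f_\theta)$, we get

$$\delta S_+(\rho)\le\eta S_+(f_\theta)+\frac{4C_0^2q}{\eta\Lambda}\le\Big(2C_1\eta+\frac{4C_0^2}{\eta\Lambda}\Big)S(f_\theta).$$

This gives (ii) when $\eta$ is small and $\Lambda$ is large. ∎

*Proof of Theorem 3.* Apply Lemma 1 with the true $k$ and with $t_0=t/(4C_2^2)$. For large $C$ it gives $\delta\le\delta_0$ and $s_1\le s\le s_2$. Let $r_*$ be the smallest index with $k_{r_*}\ge2C_2k$. It exists because $n\ge Ck$. Apply Lemma 4 with parameters $(k_r,t_r)$ for each $r\ge r_*$. Since $\sum_re^{-t_r}\le2e^{-t}$, the total failure probability is at most $Ce^{-ct}$.

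Let $q_r=k_r+t_r$. The last term in (12) comes from (5), so it involves the true $k$. Thus for $r\ge r_*$,

$$\delta S_+(\rho)\le C_2\{q_r(t_0/t_r)^{1/2}+k\}\le q_r.$$

If $\hat h_r<\infty$, then $h=\hat h_r$ satisfies (i) by definition. It also satisfies (ii), because $10^{-5}A\ge1$. So every ball with $r\ge r_*$ contains $\phi$, and $\hat r\le r_*$. The selected ball meets ball $r_*$ and is no larger, which gives $\|\tilde\phi-\phi\|\le3\hat h_{r_*}$.

Finally, $q_{r_*}\le C(k+t)$ and $t_{r_*}\le C\{t+\log\log(k+3)\}$. By (2),

$$N(\theta/3,k_{r_*},t_{r_*})\le CN(\theta,k,t+\log\log(k+3)).$$

If the constant in the theorem is large enough, the verification of (i) in the proof of Theorem 1 applies to the parameters $(k_{r_*},t_{r_*})$ with $h=\theta/3$. Hence $\hat h_{r_*}\le\theta/3$. ∎

### A.5 Proof of Theorem 2

Let $\theta_0\le1/3$ and $\vartheta=3\theta$. The $j$th components of $P$ and $P_\vartheta$ are at distance $2\sin(\vartheta/2)>2\theta$, so an estimator with error at most $\theta$ identifies the model. The two models differ only in the coordinates $y\in\mathbb R^2$ of $X-\mu$ along $\phi_j$ and $\phi_l$, which are independent of the remaining coordinates. Let $p$ and $p'$ be the two densities of $y$.

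Write $H^2(\pi,\pi')=\int(\sqrt\pi-\sqrt{\pi'})^2$. By Le Cam's inequality (Tsybakov 2009, sec. 2.4), if $H^2\le1$ then every test between $n$ independent observations from $\pi$ and from $\pi'$ has an error probability of at least

$$\tfrac14(1-H^2/2)^{2n}\ge\tfrac14e^{-2nH^2}. \tag{13}$$

*A divergence.* Define

$$D(p,p')=\int\min\{|p-p'|,\ (\sqrt p-\sqrt{p'})^2/\tau\}.$$

It is invariant under a common area-preserving change of variables. It also satisfies

$$D(p_0,p_3)\le9\{D(p_0,p_1)+D(p_1,p_2)+D(p_2,p_3)\}. \tag{14}$$

To see this, put $a_i=\sqrt{p_i}$ at a fixed point. The integrand for a pair $(a,b)$ of such values is $|a-b|\min(a+b,|a-b|/\tau)$. Choose the $i$ that maximizes $|a_i-a_{i+1}|$. Then $|a_0-a_3|\le3|a_i-a_{i+1}|$ and

$$a_0+a_3\le a_i+a_{i+1}+2|a_i-a_{i+1}|\le3(a_i+a_{i+1}),$$

which proves (14).

*The divergence of a rotation.* A rotation is a product of three shears (Paeth 1986):

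$$\begin{pmatrix}\cos\vartheta&-\sin\vartheta\\ \sin\vartheta&\cos\vartheta\end{pmatrix}=\begin{pmatrix}1&-\tan\frac\vartheta2\\0&1\end{pmatrix}\begin{pmatrix}1&0\\ \sin\vartheta&1\end{pmatrix}\begin{pmatrix}1&-\tan\frac\vartheta2\\0&1\end{pmatrix}.$$

By (14) and invariance, it suffices to bound the divergence between $p$ and its image under one of these shears. A shear fixes one score, distributed as $Z$, and translates the other, independent score by an amount $a$ with $|a|\le C\theta|Z|$. The density $p_Z$ and its translate satisfy $H^2\le Ia^2/4$, and their $L^1$ distance is at most $\min(2,2H)$. Their divergence is therefore at most

$$\min\{2,\ I^{1/2}|a|,\ Ia^2/(4\tau)\}\le Cg(\theta|Z|).$$

Integrating over the fixed score gives $D(p,p')\le CEg(\theta|Z|)=Cq/N$. Put $\eta=1/200$. If $c$ and $\theta_0$ are small enough, then

$$D(p,p')\le\min(\eta q/n,\,1).$$

For the second bound we used $Eg(\theta|Z|)\le E\min(1,\theta_0|Z|)$.

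*The case $k<t$.* No contamination is needed. We have $H^2(p,p')\le D(p,p')\le\min(2\eta t/n,1)$, and (13) gives the result.

*The case $k\ge t$.* We equalize the densities where their ratio is far from one, as in Huber (1965). Let $G$ be the set on which the minimum defining $D$ is its first term. Define $\bar p$ and $\bar p'$ to equal $\max(p,p')$ on $G$, and to equal $p$ and $p'$, respectively, off $G$. Their integrals lie in $[1,1+\epsilon]$, where $\epsilon=\eta q/n\le2\eta k/n<1$. Moreover $H^2(\bar p,\bar p')\le\tau D(p,p')\le\eta t/n$.

Let $\pi$ and $\pi'$ be the normalizations of $\bar p$ and $\bar p'$. Projection onto the unit ball of $L^2$ is a contraction, so $H^2(\pi,\pi')\le\eta t/n\le1$. By (13), every test between $\pi$ and $\pi'$ has an error probability of at least $e^{-t}/4$.

Now $\pi\ge(1-\epsilon)p$ and $\pi'\ge(1-\epsilon)p'$. So a sample from $\pi$ or $\pi'$ is obtained from the corresponding clean sample by replacing each curve independently with probability $\epsilon$. More than $k$ replacements are called for with probability at most

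$$(en\epsilon/k)^k\le(2e\eta)^t\le e^{-t}/8.$$

In that event we leave the sample unchanged. The result is a $k$-contaminated sample, and the error probability is at least $e^{-t}/4-e^{-t}/8$. ∎

### A.6 Proof of Corollary 4

With $z_0=\tau/\theta$, integration by parts gives

$$\frac qN=\frac{2\theta}{z_0}\int_0^{z_0}z\Pr(|Z|>z)\,dz+\theta\int_{z_0}^{1/\theta}\Pr(|Z|>z)\,dz.$$

If $z_0\le1$, this is of order $\theta^\nu$ for $\nu<1$, of order $\theta\log(e/\theta)$ for $\nu=1$, and of order $\theta$ in the other three cases. If $z_0>1$, its order in the five cases of the table is, respectively,

$$\theta^\nu,\qquad\theta\log(e/\tau),\qquad\theta z_0^{1-\nu},\qquad(\theta/z_0)\log(ez_0),\qquad\theta/z_0.$$

This gives the second column.

For $t=1$ or $t=8$, substituting the entry of the third column for $\theta$ gives $N\asymp n$. In each row there is $\beta>0$ such that $\theta^\beta N$ is decreasing in $\theta$, up to a constant factor. So, for small $\varepsilon$, multiplying that entry by a large constant makes Theorem 1 applicable with $t=8$. Multiplying it by a small constant makes Theorem 2 applicable with $t=1$. Since $51e^{-8}<.02<e^{-1}/8$, the third column follows. ∎

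### A.7 Proof of Theorem 5

We use the notation $y$ and $p$ of A.5. For Student scores $\log p$ is Lipschitz, and for $R\ge1$,

$$E[|y|^2\mathbb I\{|y|\le R\}]\le CR^{2-\nu},\qquad E[|y|\,\mathbb I\{|y|>R\}]\le CR^{1-\nu}.$$

Fix $0<\beta<\min(2a-1,1/2)$. Let $L=\lfloor\beta(\log n)^{1/2}\rfloor$ and $T=\kappa\log L$, where $\kappa>0$ is a small constant. For $r=1,\dots,L$ define $R_r$ and the angle $\alpha_r$ by

$$R_r=\exp\{r(\log n)^{1/2}\},\qquad n\alpha_r^2R_r^{2-\nu}=T.$$

Then $R_r\le n^\beta$. Uniformly in $r$, we have $\alpha_rR_r\to0$ and $n^a\alpha_r\to\infty$.

Let $p_r$ be the density $p$ rotated by $\alpha_r$, so that $|\log p_r-\log p|\le C\alpha_r|y|$. Let $\pi_r$ equal $p_r$ on the disc $|y|\le R_r$ and $p$ outside it. This is a probability density, because the disc is rotation invariant.

*The alternatives are contaminated samples.* We have

$$\int|\pi_r-p_r|\le C\alpha_r\int_{|y|>R_r}|y|(p+p_r)\le C_3\alpha_rR_r^{1-\nu}.$$

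Let $K_r=\lceil2C_3n\alpha_rR_r^{1-\nu}\rceil\asymp(nT)^{1/2}R_r^{-\nu/2}$. Uniformly in $r$, $K_r\to\infty$ and $K_r=o(n^{1/2})$. By maximal coupling and Chebyshev's inequality, a sample from $\pi_r$ agrees with a $K_r$-contaminated sample from $P_{\alpha_r}$ with probability tending to one. By Corollary 4,

$$e_{n,K_r}\asymp(K_r^{2-\nu}/n)^{1/\nu}\asymp T^{1/\nu-1}\alpha_r. \tag{15}$$

*Their mixture looks like a clean sample from $P$.* The function $h_r=\pi_r/p-1$ has mean zero under $p$, and $|h_r|\le C\alpha_r|y|\,\mathbb I\{|y|\le R_r\}$. So for $r\le r'$,

$$n|E(h_rh_{r'})|\le Cn\alpha_r\alpha_{r'}R_r^{2-\nu}=CT(R_r/R_{r'})^{1-\nu/2}.$$

The likelihood ratio of $L^{-1}\sum_r\pi_r^{\otimes n}$ to $p^{\otimes n}$ has mean one and second moment

$$L^{-2}\sum_{r,r'}\{1+E(h_rh_{r'})\}^n\le L^{-1}e^{CT}+\exp\big\{CTe^{-(1-\nu/2)(\log n)^{1/2}}\big\}.$$

This tends to one if $\kappa<1/C$. Hence the total variation distance between the mixture and $p^{\otimes n}$ tends to zero.

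On clean samples from $P$, the estimator is within $\min_r\alpha_r/4$ of $\phi_j$ with probability tending to one. The same is then true under the mixture, and so under $\pi_r^{\otimes n}$ for some $r=r_n$. On that event its distance from the $j$th component of $P_{\alpha_r}$ exceeds $\alpha_r/2$. Take $k_n=K_{r_n}$ and $\vartheta_n=\alpha_{r_n}$. The result follows from (15), since $T\sim(\kappa/2)\log\log n$. ∎

## References

Abdalla, P., and Zhivotovskiy, N. (2022), "Covariance Estimation: Optimal Dimension-Free Guarantees for Adversarial Corruption and Heavy Tails," arXiv:2205.08494.

Anderson, J., Goyal, N., Nandi, A., and Rademacher, L. (2015), "Heavy-Tailed Independent Component Analysis," in *Proceedings of the 56th IEEE Symposium on Foundations of Computer Science*.

Boente, G., Rodriguez, D., and Sued, M. (2019), "The Spatial Sign Covariance Operator: Asymptotic Results and Applications," *Journal of Multivariate Analysis*, 170, 115–128.

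Bosq, D. (2000), *Linear Processes in Function Spaces*, New York: Springer.

Chen, M., Gao, C., and Ren, Z. (2018), "Robust Covariance and Scatter Matrix Estimation under Huber's Contamination Model," *The Annals of Statistics*, 46, 1932–1960.

Davis, R.A., Knight, K., and Liu, J. (1992), "M-Estimation for Autoregressions with Infinite Variance," *Stochastic Processes and their Applications*, 40, 145–180.

Donoho, D.L., and Huber, P.J. (1983), "The Notion of Breakdown Point," in *A Festschrift for Erich L. Lehmann*, Belmont, CA: Wadsworth.

Gervini, D. (2008), "Robust Functional Estimation Using the Median and Spherical Principal Components," *Biometrika*, 95, 587–600.

Gervini, D. (2010), "Outlier Detection and Trimmed Estimation for General Functional Data," arXiv:1001.1014.

Hampel, F.R., Ronchetti, E.M., Rousseeuw, P.J., and Stahel, W.A. (1986), *Robust Statistics: The Approach Based on Influence Functions*, New York: Wiley.

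Heiny, J., and Mikosch, T. (2017), "Eigenvalues and Eigenvectors of Heavy-Tailed Sample Covariance Matrices with General Growth Rates: The iid Case," *Stochastic Processes and their Applications*, 127, 2179–2207.

Huber, P.J. (1965), "A Robust Version of the Probability Ratio Test," *The Annals of Mathematical Statistics*, 36, 1753–1758.

Ledoux, M., and Talagrand, M. (1991), *Probability in Banach Spaces*, Berlin: Springer.

Lepskii, O.V. (1990), "On a Problem of Adaptive Estimation in Gaussian White Noise," *Theory of Probability and Its Applications*, 35, 454–466.

Locantore, N., Marron, J.S., Simpson, D.G., Tripoli, N., Zhang, J.T., and Cohen, K.L. (1999), "Robust Principal Component Analysis for Functional Data," *Test*, 8, 1–73.

Marden, J.I. (1999), "Some Robust Estimates of Principal Components," *Statistics and Probability Letters*, 43, 349–359.

Martin, R.D., Yohai, V.J., and Zamar, R.H. (1989), "Min-Max Bias Robust Regression," *The Annals of Statistics*, 17, 1608–1630.

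Oja, H., Sirkiä, S., and Eriksson, J. (2006), "Scatter Matrices and Independent Component Analysis," *Austrian Journal of Statistics*, 35, 175–189.

Oliveira, R.I., and Rico, Z.F. (2024), "Improved Covariance Estimation: Optimal Robustness and Sub-Gaussian Guarantees under Heavy Tails," *The Annals of Statistics*, 52, 1953–1977.

Paeth, A.W. (1986), "A Fast Algorithm for General Raster Rotation," in *Proceedings of Graphics Interface '86*, pp. 77–81.

Pinelis, I. (1994), "Optimum Bounds for the Distributions of Martingales in Banach Spaces," *The Annals of Probability*, 22, 1679–1706.

Shereshevski, Y., Yeredor, A., and Messer, H. (2001), "Super-Efficiency in Blind Signal Separation of Symmetric Heavy-Tailed Sources," in *Proceedings of the 11th IEEE Workshop on Statistical Signal Processing*.

Tsybakov, A.B. (2009), *Introduction to Nonparametric Estimation*, New York: Springer.

Wang, G., Liu, S., Han, F., and Di, C.-Z. (2023), "Robust Functional Principal Component Analysis via a Functional Pairwise Spatial Sign Operator," *Biometrics*, 79, 1239–1253.

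Yan, S., and Yao, F. (2026), "Functional Principal Component Analysis: Minimax Optimality from Sparse to Dense Designs and Beyond," arXiv:2611.24228.
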